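\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\LT}{\mathrm{L}_T}
\newcommand{\ph}{\mathfrak{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Growth thresholds for equations with memory]{Controllability of neutral integro-differential equations with memory: exact growth thresholds in heat conduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

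\begin{abstract}
Arora and Nandakumaran proved that a neutral integro-differential equation with a compact resolvent family inherits approximate controllability from its linear part. They assume that the nonlinear term is bounded uniformly in the state, and that the state space is separable and has a uniformly convex dual. We remove the conditions on the space and replace boundedness by a growth condition. We then find exactly how much growth is allowed for the heat equation with scalar memory kernels, posed in $L^p$, $1\le p<\infty$, on a smooth bounded domain and controlled from a non-dense open subset. Consider all nonlinear terms, possibly nonlocal in space, that grow at most like a nondecreasing function $\rho$. If they may depend on the history, then, under mild assumptions on the kernels and the phase space, all of them preserve approximate controllability if and only if $\liminf_{r\to\infty}\rho(r)/\log^2r=0$. Suppose instead that they depend only on time and the present state, that the kernels are finite positive sums of decaying exponentials, and that $\rho$ is at most a power of the logarithm. Then the exponent $2$ becomes $3$ if the heat flux has memory, and $5$ if only the other terms do, whereas without memory every power of the logarithm is allowed. The counterexamples at the critical rates are globally Lipschitz with arbitrarily small constant.
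\end{abstract}
\maketitle

\section{Introduction}
Let $\W$ and $\UU$ be real Banach spaces and let $J=[0,T]$. The subject of this paper is the control system
\begin{equation}\label{SEq}
\left\{\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big[w(t)+\int_{-\infty}^t\mathrm G(t-s)w(s)\dd s\Big]&=\mathrm Aw(t)+\int_{-\infty}^t\mathrm N(t-s)w(s)\dd s\\
&\qquad+\B u(t)+f(t,w_t),\quad t\in(0,T],\\
w_0&=\psi\in\ph .
\end{aligned}\right.
\end{equation}
The operators $\mathrm A$ and $\mathrm N(t)$ are closed, while $\mathrm G(t)$ and $\B:\UU\to\W$ are bounded. The control $u$ lies in $L^2(J;\UU)$, and the history $w_t=w(t+\cdot)$ lies in a phase space $\ph$. We ask which nonlinear terms $f$ preserve the approximate controllability of the linear part.

The motivating case is heat conduction with fading memory \cite{CG,Nu}:
\begin{equation}\label{heat}
\begin{aligned}
\partial_t\Big[w+\int_{-\infty}^tg(t-s)w(s)\dd s\Big]&=\Delta w+\int_{-\infty}^t\big[n(t-s)\Delta w(s)+m(t-s)w(s)\big]\dd s\\
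&\qquad+\mathbf 1_\omega u+f(t,w_t).
\end{aligned}
\end{equation}
We pose it in $L^p(\Omega)$, $1\le p<\infty$, with Dirichlet conditions on a smooth bounded domain $\Omega$. The control acts in an open set $\omega$ that is not dense in $\Omega$. The kernels satisfy $g,n\in W^{1,1}_{\rm loc}[0,\infty)$ and $m\in L^1_{\rm loc}[0,\infty)$, and $n$ describes the memory of the heat flux.

Building on the resolvent theory of \cite{DHH}, Arora and Nandakumaran \cite[Theorem 4.2]{AN} proved that \eqref{SEq} is approximately controllable whenever its linear part is. They require that $\mathrm A$ has compact resolvent, that $\UU$ is a Hilbert space, that $\W$ is separable and reflexive with uniformly convex dual, and that $\|f(t,\phi)\|\le\gamma(t)$ for an integrable $\gamma$. Their approach has since been extended to singular kernels in super-reflexive spaces \cite{AP} and to impulsive equations \cite{GD}. It has also been extended to hemivariational inequalities in spaces with uniformly convex dual \cite{JAM}, where sublinear growth is treated under further hypotheses. For the heat equation without memory, Lipschitz nonlinearities that are local in space preserve approximate controllability \cite{FPZ}, and slightly superlinear ones are studied in \cite{FZ}. For the linear Coleman--Gurtin equation, approximate controllability from any open set is proved in \cite{HP}. We know of no earlier result that identifies the admissible growth of $f$ in \eqref{heat}.

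We consider nonlinear terms with $\|f(t,\phi)\|\le\gamma(t)\rho(\|\phi\|_\ph)$, where $\rho\ge1$ is nondecreasing. Theorem \ref{thmA} extends \cite[Theorem 4.2]{AN} to all Banach spaces and to a class of functions $\rho$ that always includes unbounded ones. It also attains finitely many linear constraints on the final state exactly. Our principal results are two necessary and sufficient conditions for \eqref{heat}.

First, let $0\le\alpha<1$ and let the seminorm of $\ph$ dominate the $L^1$ norm of the recent past. Theorem \ref{thmB} shows that every $f$ with $\gamma(t)=C(T-t)^{-\alpha}$ preserves approximate controllability if and only if
\[
\liminf_{r\to\infty}\frac{\rho(r)}{(\log r)^{2-2\alpha}}=0 .
\]
Second, let the kernels be finite sums of decaying exponentials with positive coefficients, not all three zero, and let $\rho$ be at most a power of the logarithm. Theorem \ref{thmC} shows that every term $F(t,w(t))$ with $\|F(t,z)\|\le C\rho(\|z\|)$ preserves approximate controllability if and only if
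\[
\liminf_{r\to\infty}\frac{\rho(r)}{(\log r)^{3}}=0\quad(n\ne0),\qquad\quad
\liminf_{r\to\infty}\frac{\rho(r)}{(\log r)^{5}}=0\quad(n=0).
\]
If all three kernels vanish, every such $\rho$ is admissible. Hence these last two thresholds are caused by the memory, however small it is. Our counterexamples are nonlocal in space. They also show that the Lipschitz criterion in \cite[Theorem 4.4]{AN} needs a further hypothesis (Remark \ref{remLip}).

Several of our tools are known. The reduction of a nonlinear perturbation to a family of affine ones follows Naito and Seidman \cite{NS}. Finite-approximate controllability is studied in \cite{Zu,Ma}. The representation of the resolvent by the heat semigroup, and the resulting transfer of controls, come from Halanay and Pandolfi \cite{HP}. The splitting into fast and slow modes is a simple case of the flow decomposition of Wang, Zhang and Zuazua \cite{WZZ}, adapted to \eqref{heat}. Oscillating Gaussians were used for lower bounds on control costs in \cite{FZcost}, and the choice of a spatial profile through the spectral inequality is familiar from impulse control \cite{PWX}. There are two new ingredients. One is a control that barely excites the slow modes (Lemma \ref{quiet}). The other is a nonlinear term that responds to each attempt to cancel one frequency by forcing a higher one.

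\section{Preliminaries}
We write $\|\cdot\|$ for the norm of $\W$ and for operator norms, and $(v*h)(t)=\int_0^tv(t-s)h(s)\dd s$. The constant $C$ may change from line to line.

\subsection{Resolvent operator}
Let $(\R(t))_{t\in J}$ be the resolvent family of the linear homogeneous part of \eqref{SEq}; see \cite{DHH}. It is strongly continuous, $\R(0)=\mathrm I$, and $K:=\sup_J\|\R(t)\|<\infty$. The only other property that the abstract results use is (H1) below.

\subsection{Phase space}
The space $\ph$ satisfies the Hale--Kato axioms, as in \cite[Section 2.3]{AN}. A function $w\in C(J;\W)$ with $w(0)=\psi(0)$ is always extended by $\psi$ to negative times. Then $w_t\in\ph$ depends continuously on $t$ and on $w$, and
\begin{equation}\label{phase}
\|w_t\|_\ph\le C\big(\|\psi\|_\ph+\|w\|_{C(J;\W)}\big).
\end{equation}
For the necessity part of Theorem \ref{thmB} we also require
\begin{equation}\label{past}
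\mathcal M(\phi):=\int_{-T}^0\|\phi(\theta)\|\dd\theta\le C\|\phi\|_\ph,\qquad\phi\in\ph .
\end{equation}
This holds, for example, for the seminorm $\|\phi\|_\ph=\|\phi(0)\|+\int_{-\infty}^0e^\theta\|\phi(\theta)\|\dd\theta$.

\subsection{Mild solution and controllability operators}
Put $f_1(t)=-\int_{-\infty}^0\mathrm G(t-s)\psi(s)\dd s$ and $f_2(t)=\int_{-\infty}^0\mathrm N(t-s)\psi(s)\dd s$. We call $\psi$ \emph{admissible} if $f_1\in W^{1,1}(J;\W)$ and $f_2\in L^1(J;\W)$, as required in \cite{AN}. Set
\[
w^\psi=\R(\cdot)\psi(0)+\R*(f_1'+f_2),\qquad \LT u=(\R*\B u)(T).
\]

\begin{Def}
A \emph{mild solution} of \eqref{SEq} is a function $w\in C(J;\W)$ with
\[
w=w^\psi+\R*\big(\B u+f(\cdot,w_\cdot)\big).
\]
The system is \emph{approximately controllable} if, for all admissible $\psi$, all $\zeta\in\W$ and all $\varepsilon>0$, some control has a mild solution with $\|w(T)-\zeta\|\le\varepsilon$. It is \emph{finite-approximately controllable} if one can also achieve $\Pi w(T)=\Pi\zeta$, for any given bounded linear surjection $\Pi$ of $\W$ onto a finite-dimensional space.
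\end{Def}

For $0\le\gamma\in L^1(J)$, let $\K_\gamma=\{h\in L^1(J;\W):\|h(t)\|\le\gamma(t)\text{ a.e.}\}$ and
\[
E_\gamma(r)=\sup_{h\in\K_\gamma}\ \inf_{\|u\|_{L^2(J;\UU)}\le r}\|(\R*h)(T)+\LT u\| .
\]
This quantity involves only the linear system.

\begin{Ass} We shall refer to the following hypotheses.
\begin{enumerate}
\item[(H0)] The range of $\LT$ is dense in $\W$.
\item[(H1)] $\R(t)$ is compact for $t>0$, and $\R$ is norm continuous on $(0,T]$.
\item[(H2)] $f$ is a Carath\'eodory map, that is, strongly measurable in $t$ and continuous in $\phi$. Moreover $\|f(t,\phi)\|\le\gamma(t)\rho(\|\phi\|_\ph)$, where $\gamma\in L^1(J)$ and $\rho:[0,\infty)\to[1,\infty)$ is nondecreasing.
\item[(H3)] $\liminf_{r\to\infty}\rho(r)\big(E_\gamma(\sqrt r)+r^{-1/2}\big)=0$.
\end{enumerate}
\end{Ass}
The hypotheses of \cite[Theorem 4.2]{AN} imply (H0) and (H1), by \cite[Lemmas 2.7, 2.8 and 3.3]{AN}. They imply (H2) with $\rho=1$.

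\subsection{The heat equation with memory}
In all statements about \eqref{heat}, the set $\Omega\subset\mathbb R^d$ is bounded, connected and smooth, and $\omega\subset\Omega$ is open and nonempty with $\Omega\setminus\overline\omega\neq\emptyset$. We take $\W=L^p(\Omega)$ and $\UU=L^p(\omega)$ with $1\le p<\infty$, and $\B$ is extension by zero. The kernels are as in the Introduction. We write $\|\cdot\|_q$ for Lebesgue norms and $H=-\Delta$ for the Dirichlet Laplacian.

Let $b\in W^{1,1}_{\rm loc}[0,\infty)$ solve $b+n+n*b=0$, and put
\[
a=g(0)+b(0),\qquad c=b'+g(0)b+(g'-m)+b*(g'-m),\qquad S(t)=e^{-at}e^{-tH}.
\]
Consider the linear equation with zero past, $w(0)=z$ and source $h$. Adding to it its convolution with $b$ (MacCamy's trick) gives
\begin{equation}\label{reduced}
w'+aw+c*w=\Delta w+h+b*h+b(t)z,\qquad w(0)=z .
\end{equation}
As in \cite{HP}, solutions are understood as mild solutions of \eqref{reduced}.

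\begin{lem}\label{transm}
The solution of \eqref{reduced} is $\R(\cdot)z+\R*h$, where
\begin{equation}\label{rep}
\R(t)=S(t)+\int_0^t\kappa(t-\sigma,\sigma)S(\sigma)\dd\sigma,\qquad|\kappa(s,\sigma)|\le|b(s)|+\sigma\bar c(s).
\end{equation}
Here $\kappa$ is scalar, $\bar c\in L^1(J)$, and $\bar c$ is bounded if $c$ is. This family satisfies \textup{(H1)}.
\end{lem}
\begin{proof}
Let $S_i(\sigma)=(-\sigma)^iS(\sigma)/i!$, so that $S_{i+1}=-S*S_i$. Picard iteration solves $w=Sz+S*\tilde h-S*c*w$ in the form
\[
w=\R^\circ z+\R^\circ*\tilde h,\qquad \R^\circ=S+\sum_{i\ge1}c^{*i}*S_i .
\]
Taking $\tilde h=h+b*h+bz$ gives $\R=\R^\circ+b*\R^\circ$. This is \eqref{rep} with
\[
\kappa(\cdot,\sigma)=b+\sum_{i\ge1}\frac{(-\sigma)^i}{i!}(c^{*i}+b*c^{*i}),\qquad
\bar c=\sum_{i\ge1}\frac{T^{i-1}}{i!}\big(|c|^{*i}+|b|*|c|^{*i}\big).
\]
The semigroup $S$ satisfies (H1). The convolution of $S_i$ with an integrable scalar function is norm continuous and has compact values. The series converge uniformly in norm, so (H1) follows.
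\end{proof}

Replacing $H$ by a number $\lambda\ge0$ in $\R$ and $\R^\circ$ defines scalar functions $r_\lambda$ and $r^\circ_\lambda$. They are bounded on $J$ uniformly in $\lambda$, and $\R(t)=r_H(t)$ on $L^2(\Omega)$.

For $\Lambda\ge1$, let $\E_\Lambda$ be the span of the eigenfunctions of $H$ with eigenvalue at most $\Lambda$, and let $P_\Lambda$ be the orthogonal projection onto it. The operators $H^{-1}:L^\infty\to L^\infty$ and $H^{-d}:L^2\to L^\infty$ are bounded. Since $\|\xi\|_2^2\le\|\xi\|_1\|\xi\|_\infty$, it follows that
\begin{equation}\label{bern}
\|\xi\|_\infty\le C\Lambda^d\|\xi\|_2\le C\Lambda^{2d}\|\xi\|_1,\qquad\xi\in\E_\Lambda .
\end{equation}
We use three published results.
\begin{enumerate}
\item[(F1)] For every Schwartz function $\phi$, the operators $\phi(\theta H)$, $\theta>0$, are uniformly bounded on $L^p(\Omega)$ \cite{IMT}.
\item[(F2)] For $0<\tau\le T$ and $y_0\in L^2(\Omega)$, there is $v\in L^\infty((0,\tau)\times\omega)$ such that $e^{-\tau H}y_0+\int_0^\tau e^{-\sigma H}\B v(\sigma)\dd\sigma=0$ and $\|v\|_\infty\le e^{C/\tau}\|y_0\|_2$ \cite{FZ}.
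\item[(F3)] There is $C_0$ with $\|\xi\|_2^2\le e^{C_0\sqrt\Lambda}\|\xi\|^2_{L^2(\omega)}$ for all $\Lambda\ge1$ and $\xi\in\E_\Lambda$ \cite{LR,LZ}.
\end{enumerate}

\section{Linear control system}
We first show that $E_\gamma(r)\to0$ for the abstract system. The rest of the section concerns the linear part of \eqref{heat}.

\begin{lem}\label{compact}
Under \textup{(H1)}, the set $\R*\K_\gamma$ is relatively compact in $C(J;\W)$. If \textup{(H0)} also holds, then $E_\gamma(r)$ decreases to $0$ as $r\to\infty$.
\end{lem}
\begin{proof}
Given $\delta>0$, let $\R_\delta$ be a piecewise linear interpolant of $\R$ that is within $\delta$ of it on $[\delta,T]$, and let $\R_\delta=\R(\delta)$ on $[0,\delta]$. Then $\R_\delta$ is a finite sum of compact operators multiplied by Lipschitz scalar functions. So $\R_\delta*\K_\gamma$ is relatively compact, by the Arzel\`a--Ascoli theorem. For $h\in\K_\gamma$,
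\[
\|(\R-\R_\delta)*h\|_{C(J;\W)}\le\delta\|\gamma\|_1+2K\sup_{|I|\le\delta}\int_I\gamma ,
\]
which tends to $0$ with $\delta$. This proves the first claim. For the second, cover the set $-(\R*\K_\gamma)(T)$ by finitely many small balls with centers in the range of $\LT$.
\end{proof}

\subsection{High and low frequencies}
Fix $\phi_0\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $Q_\mu=\mathrm I-\phi_0(H/\mu)$. These operators are uniformly bounded by (F1), and $\mathrm I-Q_\mu$ maps $\W$ into $\E_\mu$.

\begin{lem}\label{freq}
The linear part of \eqref{heat} has the following properties for $\mu\ge\max\{1,T^{-2}\}$.
\begin{enumerate}
\item[(a)] For each $M\in\mathbb N$ we have $\|\R(s)Q_\mu\|\le C_M(1+\mu s)^{-M}+C\mu^{-1}$ on $J$. The last term can be replaced by $C\mu^{-2}$ if $n=0$ and $c$ is bounded, and by $0$ if $g=n=m=0$.
\item[(b)] Every $\xi\in\E_\mu$ equals $\LT u$ for a control with $\|u\|_{L^2(J;\UU)}\le e^{C\sqrt\mu}\|\xi\|$.
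\item[(c)] \textup{(H0)} holds. If $\gamma(t)=C(T-t)^{-\alpha}$ with $0\le\alpha<1$, then $E_\gamma(\sqrt r)=O((\log r)^{2\alpha-2})$ as $r\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The function $\phi_M(x)=x^{-M}(\phi_0(x/2)-\phi_0(x))$ belongs to $C_c^\infty(0,\infty)$, and
\[
(\mu\sigma)^Me^{-\sigma H}Q_\mu=(\sigma H)^Me^{-\sigma H}\sum_{i\ge0}2^{-iM}\phi_M(2^{-i}H/\mu).
\]
By (F1), $\|S(\sigma)Q_\mu\|\le C_M(1+\mu\sigma)^{-M}$. Insert this in \eqref{rep}. The integral is at most
\[
C\int_0^s\big(\|b\|_{C(J)}+\sigma\bar c(s-\sigma)\big)(1+\mu\sigma)^{-3}\dd\sigma\le C\mu^{-1}.
\]
It is at most $C\mu^{-2}$ if $b=0$ and $\bar c$ is bounded, and it vanishes if $b=c=0$.

(b) Apply (F2) with $\tau=\mu^{-1/2}$ and $y_0=-e^{\tau H}\xi$. Multiply the resulting function by $e^{a\sigma}$ and extend it by zero. By \eqref{bern} we obtain $v$ with
\[
\xi=\int_0^TS(\sigma)\B v(\sigma)\dd\sigma,\qquad\|v\|_{L^2(J;\UU)}\le e^{C\sqrt\mu}\|\xi\| .
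\]
With $\tilde u(t)=u(T-t)$, formula \eqref{rep} gives
\[
\LT u=\int_0^TS(\sigma)\B\big[\tilde u+\mathcal V\tilde u\big](\sigma)\dd\sigma,\qquad
\mathcal V\tilde u(\sigma)=\int_\sigma^T\kappa(t-\sigma,\sigma)\tilde u(t)\dd t .
\]
For the equivalent norm $\|e^{\theta t}\tilde u\|_{L^2}$, Young's inequality bounds $\|\mathcal V\|$ by $\int_0^Te^{-\theta s}(|b|+T\bar c)\dd s$. This is less than $1$ for large $\theta$. So we may take $\tilde u=(\mathrm I+\mathcal V)^{-1}v$.

(c) The operators $Q_\mu$ tend to $0$ on the dense set $\bigcup_{\sigma>0}S(\sigma)\W$, hence strongly. Therefore (b) implies (H0). For $h\in\K_\gamma$, cancel $(\mathrm I-Q_\mu)(\R*h)(T)$ by means of (b). If $\mu=\delta\log^2r$ with $\delta$ small and $r$ large, the control has norm at most $\sqrt r$. By (a),
\[
E_\gamma(\sqrt r)\le C\int_0^T\big[(1+\mu s)^{-2}+\mu^{-1}\big]s^{-\alpha}\dd s\le C\mu^{\alpha-1}.\qedhere
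\]
\end{proof}

\subsection{Fast and slow modes}
A \emph{Prony kernel} is a finite, possibly empty, sum $\sum_i n_ie^{-\kappa_it}$ with $n_i,\kappa_i>0$. In this subsection $g,n,m$ are Prony kernels. If they do not all vanish, we put
\begin{equation}\label{ell}
\ell=1\quad\text{if }n\neq0,\qquad\qquad\ell=2\quad\text{if }n=0 .
\end{equation}
The Laplace transforms $\hat b,\hat c$ are rational and vanish at infinity. Fix a circle $|z|=R_0$ that encloses their poles.

\begin{lem}\label{split}
For large $\lambda$ there are real numbers $z_\lambda=-\lambda+O(1)$ and $\alpha_\lambda=1+o(1)$ such that
\begin{equation}\label{fs}
r_\lambda(t)=\alpha_\lambda e^{z_\lambda t}+\frac1{2\pi i}\oint_{|z|=R_0}\frac{e^{zt}(1+\hat b(z))}{\lambda+z+a+\hat c(z)}\dd z .
\end{equation}
If the kernels do not all vanish, there is $\delta_1>0$ such that, for large $k$,
\begin{equation}\label{slow}
|r_\lambda(s)|\ge\delta_1k^{-2\ell}\qquad\text{for }\ k^2/2\le\lambda\le2k^2,\quad1/k\le s\le T .
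\end{equation}
\end{lem}
\begin{proof}
By \eqref{reduced}, $\hat r_\lambda=(1+\hat b)/(\lambda+z+a+\hat c)$. For large $\lambda$, Rouch\'e's theorem shows that the denominator has exactly one zero $z_\lambda$ in $|z|\ge R_0$. It is simple and real, and the residue of $\hat r_\lambda$ there tends to $1$. This gives \eqref{fs}.

Expand the contour integral in powers of $1/\lambda$. Uniformly on $J$, it equals $b(t)\lambda^{-1}+O(\lambda^{-2})$. If $n=0$, it equals $-c(t)\lambda^{-2}+O(\lambda^{-3})$, and then $c=g'-m<0$ unless $g=m=0$. If $n\ne0$, we use $1+\hat b=1/(1+\hat n)$. The zeros $z_i$ of $1+\hat n$ are real, because $\operatorname{Im}\hat n\ne0$ off the real axis, and $\hat n'(z_i)<0$. Hence $b(t)=\sum_ie^{z_it}/\hat n'(z_i)<0$. Finally, the first term of \eqref{fs} is $O(e^{-k/4})$ in the range of \eqref{slow}.
\end{proof}

The control in Lemma \ref{freq}(b) may keep the state large until the final time, since it excites the slow part of \eqref{fs}. The next lemma confines the largest values to a short interval that ends before $T$.

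\begin{lem}\label{quiet}
Let $0<\epsilon<\frac12$. There is $C_1$ such that, for all large $\mu$ and all $\xi\in\E_\mu$, some control $u$ has a response $y=\R*\B u$ with
\begin{gather*}
\|y(T)-\xi\|\le e^{-\sqrt\mu}\|\xi\|,\qquad\|y\|_{C(J;\W)}\le e^{C_1\sqrt\mu}\|\xi\|,\\
\|y(T-s)\|\le e^{3\mu^\epsilon}\|\xi\|\qquad\text{for }s\in J\setminus[\mu^{\epsilon-1},2\mu^{-1/2}].
\end{gather*}
\end{lem}
\begin{proof}
By Lemma \ref{freq}(b) and \eqref{bern}, the vector $P_{\mu^\epsilon}\xi$ is reached exactly by a response bounded on $J$ by $e^{\mu^\epsilon}\|\xi\|$. We add to it a response that approximates $\xi'=\xi-P_{\mu^\epsilon}\xi$.

\smallskip\noindent\textbf{Step 1:} \emph{The time profile.} Fix $K_0\ge1$ with $\epsilon K_0\ge2C_0\sqrt{K_0}+4$, and put
\[
X=\sqrt\mu,\quad\tau=1/X,\quad\Lambda=4K_0\mu,\quad N=\lceil K_0X/\log\mu\rceil,\quad h=\tau/(N+1).
\]
For large $\mu$ we have $1/\mu\le h\le(\log\mu)/\mu$ and $\mu^N=e^{(K_0+o(1))X}$. Fixed powers of $\mu$ and the quantity $(C\log\mu)^N$ are $e^{o(X)}$. Define
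\[
\Theta=\frac1h\sum_{i=0}^N(-1)^i\binom Ni\mathbf 1_{[\tau+ih,\,\tau+(i+1)h)} .
\]
This function is supported in $[\tau,2\tau]$, and
\[
\widetilde\Theta(z):=\int e^{z\sigma}\Theta(\sigma)\dd\sigma=e^{z\tau}(1-e^{zh})^N\,\frac{e^{zh}-1}{zh}.
\]
We take $u(T-\sigma)=\Theta(\sigma)\varphi$, with $\varphi\in L^\infty(\omega)$ to be chosen. Its response $y_1$ satisfies $y_1(T-s)=0$ for $s\ge2\tau$. For $0\le s\le\tau/4$, formula \eqref{fs} gives $y_1(T-s)=\mathcal F_s(H)\B\varphi$, where, for large $\lambda$,
\begin{equation}\label{Fs}
\mathcal F_s(\lambda)=\alpha_\lambda e^{-z_\lambda s}\widetilde\Theta(z_\lambda)+\frac1{2\pi i}\oint_{|z|=R_0}\frac{e^{-zs}\widetilde\Theta(z)(1+\hat b(z))}{\lambda+z+a+\hat c(z)}\dd z .
\end{equation}

\smallskip\noindent\textbf{Step 2:} \emph{Bounds for the multiplier.} On the circle,
\begin{equation}\label{circ}
|\widetilde\Theta(z)|\le C(2R_0h)^N\le e^{-(K_0+o(1))X}.
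\end{equation}
For $\mu^\epsilon<\lambda\le\mu$ we have $\mu^\epsilon/2\le-z_\lambda\le2\mu$. Hence
\[
\widetilde\Theta(z_\lambda)\ge\frac{e^{-2X}(\mu^{\epsilon-1}/4)^{N+1}}{2\log\mu}=e^{-((1-\epsilon)K_0+2+o(1))X}.
\]
Since $\epsilon K_0>2$, the first term of \eqref{Fs} dominates. Thus
\begin{equation}\label{mid}
\mathcal F_0(\lambda)\ge e^{-((1-\epsilon)K_0+2+o(1))X},\qquad|\mathcal F_s(\lambda)|\le Ce^{2\mu s}\mathcal F_0(\lambda)\qquad(\mu^\epsilon<\lambda\le\mu).
\end{equation}
We claim next that
\begin{equation}\label{high}
\|\mathcal F_s(H)(\mathrm I-P_\Lambda)\|_{L^\infty\to L^\infty}\le e^{-(K_0+o(1))X}.
\end{equation}
For $\lambda>\Lambda$, the first term of \eqref{Fs} is at most $2e^{-\lambda\tau/2}\le C(\lambda\tau)^{-d}e^{-K_0X}$. This suffices because $H^{-d}$ maps $L^2$ into $L^\infty$. For the second term, note that $\varsigma=z+a+\hat c(z)$ stays bounded on the circle. On the range of $\mathrm I-P_\Lambda$,
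\[
(\varsigma+H)^{-1}=\sum_{i=0}^{d-1}(-\varsigma)^iH^{-i-1}+(-\varsigma)^dH^{-d}(\varsigma+H)^{-1}.
\]
By \eqref{bern}, $(\varsigma+H)^{-1}(\mathrm I-P_\Lambda)$ therefore has norm at most $C\Lambda^d$ on $L^\infty$. Now \eqref{circ} yields \eqref{high}.

\smallskip\noindent\textbf{Step 3:} \emph{The spatial profile.} By (F3), the operator $P_\Lambda\mathbf 1_\omega$ is invertible on $\E_\Lambda$, and its inverse has $L^2$ operator norm at most $e^{2C_0\sqrt{K_0}X}$. So there is an element of $\E_\Lambda$ whose restriction $\varphi$ to $\omega$ satisfies $P_\Lambda\B\varphi=\mathcal F_0(H)^{-1}\xi'$. By \eqref{bern}, \eqref{mid} and the choice of $K_0$,
\[
\|\varphi\|_\infty\le e^{(K_0-2+o(1))X}\|\xi\| .
\]
Since $\|\Theta\|_\infty=e^{o(X)}$, the bound on all of $J$ follows. For $0\le s\le\tau/4$,
\[
y_1(T-s)=\mathcal F_s(H)\mathcal F_0(H)^{-1}\xi'+\mathcal F_s(H)(\mathrm I-P_\Lambda)\B\varphi .
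\]
By \eqref{high}, the last term has norm at most $e^{-X}\|\xi\|$. The first term equals $\xi'$ at $s=0$. For $s\le\mu^{\epsilon-1}\le\tau/4$, it has norm at most $C\mu^{2d}e^{2\mu^\epsilon}\|\xi\|$, by \eqref{mid} and \eqref{bern}. This proves the two remaining bounds.
\end{proof}

\subsection{Wave packets away from the control region}
After a translation, we may assume that $\{|x|\le4R\}\subset\Omega\setminus\overline\omega$ for some $0<R\le1$. Let $D=\{2R\le|x|\le3R\}$. Fix $\chi_0\in C_c^\infty(\{|x|<R\})$ equal to $1$ on $\{|x|\le R/2\}$. For large $j$ put
\[
k_j=2^j,\qquad\mathfrak g_k(x)=e^{-k|x|^2/4}\cos(kx_1),\qquad\eta_j=\frac{\chi_0\mathfrak g_{k_j}}{\|\chi_0\mathfrak g_{k_j}\|_p}.
\]
The following lemma says that a control can cancel a source in the direction $\eta_j$ only by making the state exponentially large on $D$.

\begin{lem}\label{shield}
There are $\delta_0,C>0$ such that the following holds for all large $j_0$. Let
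\[
w=\R*\Big(\B u+\sum_{i\ge j_0}q_i\eta_i\Big),
\]
where $u$ is any control, $q_i\in L^1(J)$, and only finitely many $q_i$ are nonzero. Suppose that, for some $j\ge j_0$, with $k=k_j$, and some $K_1,\beta_0>0$,
\begin{enumerate}
\item[(i)] $\int_0^{T-s}\|w(t)\|_{L^1(D)}\dd t\le K_1e^{\delta_0(k+1/s)}$ for $0<s<T$;
\item[(ii)] $\|q_i\|_1\le K_1\max\{k_i,k\}^8$ for all $i$;
\item[(iii)] $|(r_\lambda*q_j)(T)|\ge\beta_0$ for $k^2/2\le\lambda\le2k^2$.
\end{enumerate}
Then $\beta_0\le C\|w(T)\|+CK_1/k$.
\end{lem}
\begin{proof}
Put $\eta_j^*=\eta_j/\|\eta_j\|_2^2$. By scaling, $\|\chi_0\mathfrak g_k\|_q$ is comparable to $k^{-d/(2q)}$ for each $q\in[1,\infty]$. Hence $\eta_j^*$ is bounded in the dual of $L^p$, uniformly in $j$, and all normalizing factors are bounded by powers of $k$. The function $(1-\chi_0)\mathfrak g_k$ is $O(e^{-kR^2/32})$ in $W^{1,\infty}(\mathbb R^d)$ and in every space $W^{M,2}(\mathbb R^d)$. In this proof, functions of $\Delta$ are Fourier multipliers on $\mathbb R^d$.

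Take $\chi\in C_c^\infty(\{|x|<3R\})$ equal to $1$ on $\{|x|\le2R\}$, and let $h=\sum q_i\eta_i$. By \eqref{reduced}, the function $v=\chi w$ satisfies $v(0)=0$ and
\[
v'+av+c*v=\Delta v+h+b*h+Y,\qquad Y=w\Delta\chi-2\operatorname{div}(w\nabla\chi),
\]
in distributions on $\mathbb R^d$. The control has disappeared. The Fourier transform in $x$ turns this into a scalar equation for each frequency. Solving it and pairing with $\eta_j^*$, we get
\begin{equation}\label{pair}
\langle w(T),\eta_j^*\rangle=\sum_i\big\langle(r_{-\Delta}*q_i)(T)\eta_i,\eta_j^*\big\rangle+\int_0^T\big\langle Y(T-s),r^\circ_{-\Delta}(s)\eta_j^*\big\rangle\dd s .
\end{equation}

\smallskip\noindent\textbf{Step 1:} \emph{The last integral.} We have
\[
e^{\sigma\Delta}\mathfrak g_k=(1+k\sigma)^{-d/2}\operatorname{Re}\exp\Big(-k\,\frac{|x|^2/4-ix_1+k\sigma}{1+k\sigma}\Big).
\]
On $D$, this function and its gradient are $O(ke^{-kR^2})$, uniformly in $\sigma$. Thus $\|e^{\sigma\Delta}\eta_j^*\|_{C^1(D)}\le Ce^{-kR^2/64}$. The same norm is at most $Ce^{-R^2/(8\sigma)}$, since the support of $\eta_j^*$ is at distance at least $R$ from $D$. The geometric mean of the two bounds is at most $Ce^{-2\delta_0(k+1/\sigma)}$, with $\delta_0=R^2/256$.

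The operator $r^\circ_{-\Delta}(s)$ is an integral of $e^{\sigma\Delta}$ over $\sigma\le s$, against a measure of uniformly bounded variation. So the last integral in \eqref{pair} is bounded in modulus by
\begin{align*}
&Ce^{-2\delta_0k}\int_0^Te^{-2\delta_0/s}\|w(T-s)\|_{L^1(D)}\dd s\\
&\qquad=Ce^{-2\delta_0k}\int_0^T\frac{2\delta_0}{s^2}e^{-2\delta_0/s}\int_0^{T-s}\|w(t)\|_{L^1(D)}\dd t\dd s\le CK_1e^{-\delta_0k},
\end{align*}
where we used Fubini's theorem and (i).

\smallskip\noindent\textbf{Step 2:} \emph{The sum.} The shells $\Sigma_i=\{\frac34k_i\le|\xi|\le\frac54k_i\}$ are disjoint. The Fourier transform of $\mathfrak g_{k_i}$ is a multiple of $e^{-|\xi-k_ie_1|^2/k_i}+e^{-|\xi+k_ie_1|^2/k_i}$, and $|\xi\pm k_ie_1|\ge(k_i+|\xi|)/9$ outside $\Sigma_i$. Hence, for every $M$,
\[
\int_{\mathbb R^d\setminus\Sigma_i}(k_i+|\xi|)^{2M}|\hat\eta_i|^2\dd\xi\le C_M .
\]
For $i\ne j$, split $\mathbb R^d$ into the larger of the two shells and its complement. The Cauchy--Schwarz inequality then gives $\int|\hat\eta_i\hat\eta_j^*|\le C_M\max\{k_i,k\}^{-M}$ for every $M$.

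By (ii), the terms with $i\ne j$ in \eqref{pair} therefore sum to $O(K_1/k)$. The same bound holds for the part of the term $i=j$ that comes from outside $\Sigma_j$. What remains is
\[
\|\hat\eta_j\|_2^{-2}\int_{\Sigma_j}(r_{|\xi|^2}*q_j)(T)\,|\hat\eta_j(\xi)|^2\dd\xi .
\]
By (iii) and continuity in $\lambda$, the integrand does not change sign. So this expression has modulus at least $\beta_0/2$, and the lemma follows.
\end{proof}

\section{Semilinear control problem}
All our positive results rest on the following fixed point lemma. It selects controls by a partition of unity, so it needs no duality mapping.

\begin{lem}\label{fixed}
Assume \textup{(H0)} and \textup{(H1)}, and let $f$ be a Carath\'eodory map. Fix an admissible $\psi$, and fix $\zeta$, $\Pi$ and $\varepsilon$. There are $\varepsilon',C_*>0$ with the following property. Suppose that $0\le\Gamma\in L^1(J)$ and a convex set $\mathcal U$ of controls satisfy:
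\begin{enumerate}
\item[(a)] for each $h\in\K_\Gamma$ there is $u\in\mathcal U$ with $\|(\R*h)(T)+\LT u\|\le\varepsilon'$;
\item[(b)] $f(\cdot,w_\cdot)\in\K_\Gamma$ whenever $w=y+\R*(h+\B u)$ with $h\in\K_\Gamma$, $u\in\mathcal U$, $y(0)=\psi(0)$ and $\|y\|_{C(J;\W)}\le C_*$.
\end{enumerate}
Then some control has a mild solution with $\|w(T)-\zeta\|\le\varepsilon$ and $\Pi w(T)=\Pi\zeta$.
\end{lem}
\begin{proof}
By (H0), $\Pi\LT$ is onto, so it has a linear right inverse $V$. Choose $\varepsilon'$ with $3\varepsilon'(1+\|\LT V\Pi\|)\le\varepsilon$, and $u_0$ with $\|w^\psi(T)+\LT u_0-\zeta\|\le\varepsilon'$. Put
\[
C_*=1+\|w^\psi\|_{C(J;\W)}+K\|\B\|\sqrt T\big(\|u_0\|_{L^2}+3\varepsilon'\|V\Pi\|\big).
\]
The closure $Z$ of $\R*\K_\Gamma$ in $C(J;\W)$ is convex, and it is compact by Lemma \ref{compact}. Cover it by finitely many open balls of radius $\varepsilon'$ with centers $\R*h_i$, where $h_i\in\K_\Gamma$. Let $(\pi_i)$ be a subordinate continuous partition of unity, and let $u_i\in\mathcal U$ correspond to $h_i$ in (a). For $z\in Z$ define
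\begin{gather*}
u(z)=\sum_i\pi_i(z)u_i\in\mathcal U,\qquad e(z)=w^\psi(T)+z(T)+\LT(u_0+u(z))-\zeta,\\
w^z=w^\psi+z+\R*\B\big(u_0+u(z)-V\Pi e(z)\big).
\end{gather*}
Then $\|e(z)\|\le3\varepsilon'$ and $w^z(T)-\zeta=e(z)-\LT V\Pi e(z)$. So every $w^z$ satisfies both terminal conditions.

Each $z\in Z$ is within distance $1$ of $\R*\K_\Gamma$. Hence (b) applies to $w^z$, and $\mathcal Tz=\R*f(\cdot,w^z_\cdot)$ defines a map of $Z$ into itself. It is continuous by dominated convergence. Schauder's theorem gives a fixed point $z$, and $w^z$ is the required mild solution.
\end{proof}

\begin{theorem}\label{thmA}
Let $\W$ and $\UU$ be arbitrary Banach spaces, and assume \textup{(H1)} and \textup{(H2)}.
\begin{enumerate}
\item[(i)] Under \textup{(H0)} and \textup{(H3)}, the system \eqref{SEq} is finite-approximately controllable.
\item[(ii)] Under \textup{(H0)}, for each $\gamma\in L^1(J)$, condition \textup{(H3)} holds for all bounded $\rho$ and for some unbounded $\rho$.
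\item[(iii)] If $\rho$ is bounded, then \textup{(H0)}, approximate controllability and finite-approximate controllability of \eqref{SEq} are equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $r$ large along a sequence given by (H3). Let $\Gamma=\rho(r)\gamma$, and let $\mathcal U$ be the closed ball of radius $\rho(r)\sqrt r$. Condition (a) of Lemma \ref{fixed} holds once $\rho(r)E_\gamma(\sqrt r)<\varepsilon'$. For $w$ as in (b), estimate \eqref{phase} gives $\|w_t\|_\ph\le C(1+\rho(r)\sqrt r)\le r$. So (b) follows from (H2).

(ii) This follows from Lemma \ref{compact}. An unbounded example is given, for $r\geq1$, by $\rho(r)=\max\{1,(E_\gamma(\sqrt r)+r^{-1/2})^{-1/2}\}$.

(iii) By (i) and (ii), it remains to show that (H0) is necessary. If a functional $w^*\ne0$ annihilates the range of $\LT$, then every mild solution with $\psi=0$ satisfies $|\langle w(T),w^*\rangle|\le K\|w^*\|\|\gamma\|_1\sup\rho$. The final states are then not dense.
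\end{proof}

For the heat equation with memory, the growth allowed by this theorem cannot be improved. In the next two proofs, $\theta(y)=\min\{1,\max\{0,y-1\}\}$.

\begin{theorem}\label{thmB}
Consider \eqref{heat} with a phase space satisfying \eqref{past}. Let $0\le\alpha<1$ and let $\rho:[0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_{r\to\infty}\rho(r)/(\log r)^{2-2\alpha}=0$.
\item[(ii)] The equation is finite-approximately controllable for every Carath\'eodory map $f$ that satisfies $\|f(t,\phi)\|\le C_f(T-t)^{-\alpha}\rho(\|\phi\|_\ph)$ for some constant $C_f$.
\item[(iii)] The equation is approximately controllable for every such $f$.
\end{enumerate}
If \textup{(i)} fails, there is such an $f$ for which $\inf_u\|w(T)\|>0$ when $\psi=0$. It can be chosen continuous on $J\times\ph$ and globally Lipschitz in $\phi$, with an arbitrarily small constant.
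\end{theorem}
\begin{proof}
Lemmas \ref{transm} and \ref{freq}(c), with Theorem \ref{thmA}, show that (i) implies (ii). Clearly (ii) implies (iii). Suppose that (i) fails, so that $(\log(e+r))^{2-2\alpha}\le C\rho(r)$.

\smallskip\noindent\textbf{Step 1:} \emph{The nonlinear term.} Let $0\le\beta\in C_c^\infty(\frac14,1)$ have integral $1$, and let $j_0$ be large. Put $\theta_{j_0}=1$ and $\theta_j(\phi)=\theta(e^{-\delta_0k_j/2}\mathcal M(\phi))$ for $j>j_0$. Define
\[
f(t,\phi)=\sum_{j\ge j_0}k_j^2\,\beta\big(k_j^2(T-t)\big)\,\theta_j(\phi)\,\eta_j .
\]
The terms have disjoint supports in time, and only finitely many are nonzero on any bounded subset of $\ph$. So $f$ is continuous. By \eqref{past}, its Lipschitz constant in $\phi$ is at most $C\sup_{j>j_0}k_j^2e^{-\delta_0k_j/2}$, which tends to $0$ as $j_0\to\infty$.

Where the term $j>j_0$ is nonzero, we have $k_j^2\le(T-t)^{-1}$ and $k_j\le C\log(e+\|\phi\|_\ph)$. Thus $k_j^2\le C(T-t)^{-\alpha}\rho(\|\phi\|_\ph)$ there. The term $j_0$ is bounded, so $f$ has the required growth.

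\smallskip\noindent\textbf{Step 2:} \emph{The lower bound.} Let $\psi=0$, let $u$ be any control, and let $w$ be the unique mild solution. Write $f(t,w_t)=\sum q_i(t)\eta_i$. Then $q_i\ge0$ and $\|q_i\|_1\le1$. Moreover $\|q_{j_0}\|_1=1$, and only finitely many $q_i$ are nonzero. Let $j$ be the largest index with $\|q_j\|_1=1$, and put $k=k_j$.

For $i>j$ we have $\theta_i(w_t)<1$ at some time $t>T-k_i^{-2}$. Since $\mathcal M(w_t)=\int_0^t\|w\|$, this gives
\[
\int_0^{T-k_i^{-2}}\|w(t)\|\dd t\le2e^{\delta_0k_i/2}.
\]
Given $s\in(0,T)$, take the least $i>j$ with $k_i\ge1/s$. Then $k_i^{-2}\le s$ and $k_i\le2(k+1/s)$. Thus conditions (i) and (ii) of Lemma \ref{shield} hold, with $K_1$ independent of $u$ and $j_0$.

For $s\le k^{-2}$ and $\lambda\le2k^2$, formula \eqref{rep} gives $r_\lambda(s)=e^{-(a+\lambda)s}+O(s)\ge e^{-3}$. So condition (iii) holds with $\beta_0=e^{-3}$. We conclude that $e^{-3}\le C\|w(T)\|+C2^{-j_0}$. For large $j_0$, this bounds $\|w(T)\|$ from below independently of $u$.
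\end{proof}

The map just constructed reads the history. If $f$ depends only on time and the present state, a much larger growth is admissible, and its size is set by the memory in the linear part.

\begin{theorem}\label{thmC}
Consider \eqref{heat} with Prony kernels $g,n,m$, not all zero, and let $\ell$ be given by \eqref{ell}. Let $\rho:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\rho(r)\le C(\log(e+r))^\nu$ for some $\nu\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_{r\to\infty}\rho(r)/(\log r)^{2\ell+1}=0$.
\item[(ii)] The equation with $f(t,w_t)=F(t,w(t))$ is finite-approximately controllable for every Carath\'eodory map $F:J\times\W\to\W$ that satisfies $\|F(t,z)\|\le C_F\rho(\|z\|)$ for some constant $C_F$.
\item[(iii)] The equation is approximately controllable for every such $F$.
\end{enumerate}
If \textup{(i)} fails, there is such an $F$ for which $\inf_u\|w(T)\|>0$ when $\psi=0$. It can be chosen continuous and globally Lipschitz in $z$, with an arbitrarily small constant. If instead $g=n=m=0$, then \textup{(ii)} holds for every $\rho$ as above.
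\end{theorem}
\begin{proof}
\textbf{Step 1:} \emph{Sufficiency.} Apply Lemma \ref{quiet} with $\epsilon=1/(4\nu)$. For large $r$, define $\mu$ by $\log r=(C_1+2)\sqrt\mu$, and put $I=[\mu^{\epsilon-1},2\mu^{-1/2}]$. Let
\[
\Gamma(T-s)=C_F\rho(r)\quad(s\in I),\qquad\Gamma(T-s)=\sqrt\mu\quad(s\in J\setminus I).
\]
Then $\|\Gamma\|_1\le C\mu^{\nu/2}$. Let $\mathcal U$ be the convex set of controls such that $\|(\R*\B u)(T-s)\|$ is at most $e^{(C_1+1)\sqrt\mu}$ on $I$ and at most $e^{4\mu^\epsilon}$ on $J\setminus I$. We check the conditions of Lemma \ref{fixed} for large $r$.

Let $w$ be as in (b). For $s\in I$ we have $\|w(T-s)\|\le r$. For $s\notin I$ we have $\|w(T-s)\|\le e^{5\mu^\epsilon}$, so that $\|F(T-s,w(T-s))\|\le C\mu^{1/4}\le\sqrt\mu$. Hence (b) holds.

Given $h\in\K_\Gamma$, apply Lemma \ref{quiet} to $\xi=-(\mathrm I-Q_\mu)(\R*h)(T)$. Since $\|\xi\|\le C\mu^{\nu/2}$, the resulting control lies in $\mathcal U$. Lemma \ref{freq}(a), with $\epsilon M\ge\nu$, gives
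\begin{align*}
\|(\R*h)(T)+\LT u\|&\le e^{-\sqrt\mu}\|\xi\|+\int_0^T\|\R(s)Q_\mu\|\,\Gamma(T-s)\dd s\\
&\le C\mu^{-1/2}+C\rho(r)\mu^{-1/2}\big(\mu^{-\nu}+\mu^{-\ell}\big).
\end{align*}
Under (i), this tends to $0$ along a sequence $r\to\infty$. So (a) holds and (ii) follows. If $g=n=m=0$, the term $\mu^{-\ell}$ is absent and no condition like (i) is needed.

\smallskip\noindent\textbf{Step 2:} \emph{The counterexample.} Clearly (ii) implies (iii). Suppose that (i) fails, so that $(\log(e+r))^{2\ell+1}\le C\rho(r)$. We shall choose first $\delta\in(0,1]$ and then a large $j_0$. Put
\[
L(z)=\log\big(e^{2\delta k_{j_0}}+\|z\|\big),\qquad\beta(y)=\theta(y/\delta)(1+y)^{5/2},
\]
and define
\[
F(t,z)=\sum_{j\ge j_0}k_j^{2\ell+1}\,\theta\big(k_j(T-t)\big)\,\beta\big(L(z)/k_j\big)\,\eta_j .
\]
Only indices with $k_j<L/\delta$ contribute, so $F$ is continuous. Since $2\ell+1>5/2$,
\[
\|F(t,z)\|\le C_\delta L^{5/2}\sum_{k_j<L/\delta}k_j^{2\ell-3/2}\le C_\delta L^{2\ell+1}.
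\]
Thus $F$ has the required growth. The same bound holds for the derivative with respect to $L$, and the derivative of $L$ with respect to $\|z\|$ is $e^{-L}$. So the Lipschitz constant is at most $C_\delta\sup\{L^{2\ell+1}e^{-L}:L\ge2\delta k_{j_0}\}$, which tends to $0$ as $j_0\to\infty$.

Let $\psi=0$, let $u$ be any control, and let $w$ be the unique mild solution. Write $L(t)=L(w(t))$ and $F(t,w(t))=\sum q_i(t)\eta_i$.

\smallskip\noindent\textbf{Step 3:} \emph{A local estimate.} We claim that, for every $k\ge1$,
\begin{equation}\label{local}
\|w(t)\|_{L^1(D)}\le C_\Omega\exp\Big(2\delta k+C_2k^2\int_0^t\beta(L(s)/k)\dd s\Big),
\end{equation}
where $C_\Omega=\max\{1,|\Omega|\}$ and $C_2$ does not depend on $k$, $\delta$, $j_0$ or $u$.

In the annulus $D^+=\{R<|x|<4R\}$, both $\B u$ and $F$ vanish. By \eqref{reduced}, $w_t-\Delta w=-aw-c*w$ there. Take $\chi_1\in C_c^\infty(D^+)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $D$. Put $\vartheta=\chi_1^{-4}-1$ and $\varpi=e^{-k\vartheta}$, with $\varpi=0$ where $\chi_1=0$. Then $\varpi\in C_c^\infty(D^+)$, $\varpi=1$ on $D$, and
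\[
|\Delta\varpi|\le Ck^2\chi_1^{-10}\varpi=Ck^2(1+\vartheta)^{5/2}\varpi .
\]
Where $k\vartheta\le2L$, this is at most $Ck^2(1+L/k)^{5/2}\varpi$. Elsewhere it is at most $Ck^2e^{-L}$. Note also that $\|w(t)\|_1\le C_\Omega e^{L(t)}$. Set
\[
\Phi(t)=\int\varpi|w(t)|\dd x,\qquad\Psi(t)=\max\Big\{C_\Omega e^{2\delta k},\ \max_{[0,t]}\Phi\Big\}.
\]
Kato's inequality gives $\partial_t|w|-\Delta|w|\le|a||w|+|c|*|w|$ in distributions on $(0,T)\times D^+$. (It follows by mollifying in $x$ and approximating $|\cdot|$ by smooth convex functions.) Testing with $\varpi$, we obtain, for $t_1<t_2$,
\[
\Phi(t_2)-\Phi(t_1)\le C_2k^2\int_{t_1}^{t_2}(1+L/k)^{5/2}\,\Psi\dd t .
\]
The same upper bound follows for $\Psi(t_2)-\Psi(t_1)$, so the nondecreasing function $\Psi$ is Lipschitz. On the relatively open set $\{L<2\delta k\}$ we have $\Phi<C_\Omega e^{2\delta k}$, and $\Psi$ is locally constant. On its complement, $(1+L/k)^{5/2}=\beta(L/k)$. Hence $\Psi'\le C_2k^2\beta(L/k)\Psi$ almost everywhere. Since $w(0)=0$, Gronwall's lemma gives \eqref{local}.

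\smallskip\noindent\textbf{Step 4:} \emph{The lower bound.} Fix $\delta=\min\{1,\delta_0/(8+4C_2)\}$, and put
\[
X_i=k_i^{-2\ell}\|q_i\|_1=k_i\int_0^T\theta\big(k_i(T-t)\big)\,\beta(L(t)/k_i)\dd t .
\]
Only finitely many $X_i$ are nonzero. Since $L\ge2\delta k_{j_0}$, we have $X_{j_0}\ge k_{j_0}T-2\ge\delta$. Let $j$ be the largest index with $X_j\ge\delta$, and put $k=k_j$. We verify the conditions of Lemma \ref{shield}, with constants independent of $u$ and $j_0$.

Given $s\in(0,T)$, take the least $i>j$ with $k_i\ge2/s$. Then $k_i\le4(k+1/s)$, and $k_i\int_0^{T-s}\beta(L/k_i)\dd t\le X_i<\delta$. Using \eqref{local} with $k_i$ in place of $k$, we get
\[
\|w(t)\|_{L^1(D)}\le C_\Omega e^{(2+C_2)\delta k_i}\le C_\Omega e^{\delta_0(k+1/s)},\qquad t\le T-s .
\]
This gives (i). For $i>j$ we have $\|q_i\|_1\le k_i^4$. For $i\le j$ we use $\theta(k_i(T-t))\le\theta(2k(T-t))$ and
\[
\beta(L/k_i)\le(1+L)^{5/2}\le(2k)^{5/2}\Big(3^{5/2}+\beta\big(L/(2k)\big)\Big).
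\]
These yield $\|q_i\|_1\le Ck^{15/2}(T+X_{j+1})\le Ck^8$, and so (ii) holds. Finally, $q_j\ge0$ vanishes for $T-t\le1/k$. By \eqref{slow}, $r_\lambda$ does not change sign on $[1/k,T]$, and
\[
|(r_\lambda*q_j)(T)|\ge\delta_1X_j\ge\delta_1\delta\qquad(k^2/2\le\lambda\le2k^2).
\]
This is (iii). Lemma \ref{shield} now gives $\delta_1\delta\le C\|w(T)\|+C2^{-j_0}$, and it remains to take $j_0$ large.
\end{proof}

\section{Application}
We illustrate the theorems with local nonlinear terms. Let $F_0:\mathbb R\to\mathbb R$ be continuous, with $|F_0(y)|\le C\log^\sigma(e+|y|)$ for some $\sigma>0$. For $0\ne z\in L^p(\Omega)$,
\[
\log(e+|z(x)|)\le\log(e+\|z\|)+\log\big(1+|z(x)|/\|z\|\big).
\]
Hence $z\mapsto F_0\circ z$, which is continuous on $L^p(\Omega)$, satisfies $\|F_0\circ z\|\le C\log^\sigma(e+\|z\|)$. We use the phase space mentioned after \eqref{past}.

\begin{Ex}
On $\Omega=(0,\pi)$, let $\omega$ be a proper subinterval and consider
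\begin{align*}
\partial_t\Big[w+\int_{-\infty}^t(t-s)^{1/2}e^{-(t-s)}w(s)\dd s\Big]&=\partial_x^2w+\int_{-\infty}^te^{-(t-s)}w(s)\dd s+\mathbf 1_\omega u\\
&\qquad+F_0\Big(w+\int_{-\infty}^te^{-(t-s)}w(s)\dd s\Big).
\end{align*}
The kernels are of the type used in \cite[Section 5]{AN}, but the control is now localized. If $\sigma<2$, Theorem \ref{thmB} gives finite-approximate controllability in $L^p(0,\pi)$ for every $1\le p<\infty$. This includes the nonreflexive space $L^1(0,\pi)$.
\end{Ex}

\begin{Ex}
For $\kappa_0>0$, compare the equations
\begin{align*}
w_t&=\Delta w+\kappa_0\int_{-\infty}^te^{-(t-s)}\Delta w(s)\dd s+\mathbf 1_\omega u+F(t,w(t)),\\
\partial_t\Big[w+\kappa_0\int_{-\infty}^te^{-(t-s)}w(s)\dd s\Big]&=\Delta w+\mathbf 1_\omega u+F(t,w(t)).
\end{align*}
By Theorem \ref{thmC}, the first is approximately controllable for all Carath\'eodory maps $F$ of growth $\log^\sigma(e+\|z\|)$ if and only if $\sigma<3$. For the second, the condition is $\sigma<5$. The positive statements apply in particular to $F(t,z)=F_0\circ z$. The thresholds do not depend on $\kappa_0$, $T$, $p$, $d$ or $\omega$. For $\kappa_0=0$, every $\sigma$ is admissible.
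\end{Ex}

\begin{rem}\label{remLip}
Theorem 4.4 of \cite{AN} asserts approximate controllability for continuous $f$ that are Lipschitz in $\phi$, provided that the linear system is approximately controllable on every subinterval $[0,t]$. Take $p=2$ and $g=n=m=0$. The map in Theorem \ref{thmB} then satisfies these hypotheses, with an arbitrarily small Lipschitz constant, but the conclusion fails. The proof in \cite{AN} needs $\int_{\tau_n}^T\|\R(T-s)f(s,w^n_s)\|\dd s\to0$ as $\tau_n\to T$. However, the controlled states $w^n$ need not be bounded uniformly in $n$.
\end{rem}

\section{Concluding Remarks}
The transfer of approximate controllability from the linear to the semilinear neutral equation needs neither geometric conditions on the state space nor a bounded nonlinear term. For heat conduction with a localized control, the admissible growth is logarithmic. Under the hypotheses of Theorems \ref{thmB} and \ref{thmC}, and for bounds uniform in time, the critical exponent is $2$ for terms that depend on the history. It is $3$ or $5$ for terms that depend on the present state. In each case controllability can fail at the critical rate itself.

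Three questions are not settled here. We do not claim that (H3) is necessary for a general abstract system. We have not determined the threshold for terms $F(t,w(t))$ when the kernels are not of Prony type. Finally, our counterexamples are nonlocal in space, so the thresholds within the class of local nonlinear terms may be larger.

\end{document}
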